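# Node-Weighted Group Steiner Tree in Planar Graphs When the Groups Are Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time constant-factor approximation algorithm for node-weighted group Steiner tree in planar graphs when every group is a ball. The balls may overlap and may have different radii. They are measured with a common set of edge lengths, which may be asymmetric and need have no relation to the weights. The best ratio we know of from earlier work is the polylogarithmic ratio for arbitrary groups.

Special cases include disjoint connected groups, groups on distinct faces, and weighted connected domination with arbitrary radii. The algorithm extends to graphs embedded in any fixed surface and, for edge weights, to tours. Some hypothesis beyond connectivity of the groups is needed: with connected groups and at most two groups per node, the planar problem is as hard as group Steiner tree on trees.

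## 1 Introduction

In the *group Steiner tree problem* we are given a weighted graph and $k$ sets of nodes, called *groups*, and we seek a cheapest connected subgraph that meets every group. Reich and Widmayer [18] introduced the problem for wire routing. Planarity alone does not lead to a constant ratio. Even on trees, a ratio of $\log^{2-\varepsilon} k$ would give NP quasipolynomial-time Las Vegas algorithms [12].

Demaine, Hajiaghayi, and Klein [6] identified two settings in which planarity does help. For node weights and single-node groups they obtained a 6-approximation. For edge weights and groups on distinct faces they obtained a nearly logarithmic ratio, later improved to an approximation scheme [1]. They presented the second problem as a graph counterpart of TSP with neighborhoods, in which the costs can model obstacles.

A face, however, is a neighborhood that the solution cannot pass through, and distinct faces have disjoint interiors. In this paper we allow neighborhoods that can be crossed and that overlap, and we allow node weights at the same time.

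An instance of *ball Steiner tree* consists of an undirected graph $G=(V,E)$ with nonnegative node weights $w(v)$, two nonnegative *lengths* $\ell(u,v)$ and $\ell(v,u)$ for each edge $uv$, and centers $c_i$ with radii $\rho_i$ for $i=1,\dots,k$. Let $\mathrm{dist}$ denote shortest-path distance under $\ell$. The $i$th group is the ball
$$B_i=\{v:\mathrm{dist}(c_i,v)\le\rho_i\}.$$
The goal is a connected node set of minimum weight that meets every ball. The lengths serve only to define the groups.

**Theorem 1.** *Ball Steiner tree in planar graphs has a deterministic polynomial-time 1000-approximation algorithm.*

We have not optimized the ratio, and the exponent of the running time is very large.

**1.1 Special Cases.** Because the lengths are independent of the weights, balls can represent several other kinds of groups.

**Theorem 2.** *In node-weighted planar graphs, each of the following problems has a polynomial-time 1000-approximation algorithm:*

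1. *group Steiner tree with pairwise disjoint groups, each inducing a connected subgraph;*
2. *group Steiner tree with groups on the boundaries of distinct faces;*
3. *finding a minimum-weight connected set that comes within a prescribed distance $\rho_v$ of every node $v$.*

*These problems and ball Steiner tree have the same ratio with edge weights in place of node weights. With edge weights, the cheapest closed walk that visits every group can be approximated within 2000.*

*Proof.* For (1), give length 0 to edges inside a group and length 1 to the others, and use radius 0. For (2), put a center of prohibitive weight in each face and join it to the nodes of the group. Give length 0 to the directions leaving a center and length 1 to all others, and again use radius 0. For (3), use one ball per node.

For edge weights, subdivide each edge $uv$ by a node $m$ that carries its weight. Set $\ell(u,m)=\ell(u,v)$, $\ell(v,m)=\ell(v,u)$, and $\ell(m,u)=\ell(m,v)=0$. Distances between original nodes are unchanged, and a ball containing $m$ contains both $u$ and $v$. Doubling a tree gives the closed walk. □

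**1.2 Broader Graph Classes.** We use planarity only through an integrality gap, cyclic orders around trees, and a treewidth bound. All three are available on surfaces.

**Theorem 3.** *For every fixed surface, ball Steiner tree in graphs embedded in that surface has a polynomial-time constant-factor approximation algorithm.*

We do not know whether this extends to all graphs excluding a fixed minor.

**1.3 More General Groups.** Every ball is connected, and disjoint connected groups are balls. A small amount of unrestricted overlap already restores the hardness of the general problem. The following simple consequence of [12] is proved in Appendix B.

**Theorem 4.** *Fix $\varepsilon>0$. Unless NP has quasipolynomial-time Las Vegas algorithms, node-weighted group Steiner tree in planar graphs has no polynomial-time $\log^{2-\varepsilon}k$-approximation, even if every group is connected and every node is in at most two groups.*

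**1.4 The Method.** We repeatedly improve a feasible tree. Call a solution *closed* with respect to a rooted tree if, whenever it contains a nonroot node of that tree, it contains the whole subtree below that node. Section 3 gives a dynamic program that competes with every closed solution. Its main ingredient is a polynomial-size family of sets of balls, defined by parities of crossings.

The optimum need not be nearly closed. In Section 2 we take a fractional guess $x$ of the optimum and buy at most half of the current tree, together with connections paid for by $x$. According to $x$, closing the optimum with respect to the rest of the tree is then cheap. So either the dynamic program improves the tree, or we obtain a linear inequality that refutes $x$.

**Related Work.** For arbitrary groups in planar graphs, Chekuri et al. [5] give polylogarithmic ratios, even for directed graphs. A recent preprint [21] gives $O(\log^2k)$ for node weights in graphs excluding a fixed minor. For node-weighted face groups, $O(\log k)$ follows from the directed Steiner tree algorithm of Friggstad and Mousavi [10].

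In the Euclidean plane, constant ratios for tours are known for disjoint connected regions [17] and for disks [7]. Those results use Euclidean length as the cost. Browne and Chang [3] recently obtained a constant ratio for weighted domination at arbitrary distance in planar graphs, with no connectivity requirement. We know of no earlier constant ratio for case (1) or (3) of Theorem 2. For single-node groups the ratio 2.4 is known [2], and we improve neither that bound nor the scheme of [1].

Several of our tools have precedents. Improving a tree by using it to guide a dynamic program is the bootstrapping idea of [1]. Dynamic programming over a cyclic order goes back to Erickson, Monma, and Veinott [9], and Klein and Marx [13] take the order from a previously computed solution. Marx and Pilipczuk [15] describe separators by a few shortest paths. Our Lemma 3 is modeled on Mitchell's guillotine subdivisions [16]. Using a failed rounding as a separation oracle follows Carr et al. [4].

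## 2 Reduction to Closed Solutions

We assume that $G$ is connected and that weights, lengths, and radii are integers. We try every node $r$ as a node of the optimum. We pay for $r$ separately, set $w(r)=0$, and discard the balls containing $r$. From now on a *solution* is a connected node set that contains $r$ and meets every ball, and OPT is the minimum weight of a solution.

**Closed Solutions.** A *reference tree* is a tree $\Gamma$ in $G$, rooted at $r$, that meets every ball. A solution $N$ is *closed* if, for every node of $\Gamma-r$ in $N$, all descendants of that node in $\Gamma$ are also in $N$.

**Theorem 5.** *Given a planar instance in which $r$ has weight zero and lies in no ball, and given a reference tree, we can find in polynomial time a solution whose weight is at most $3w(N)$ for every closed solution $N$.*

We prove Theorem 5 in Section 3. Here we deduce Theorem 1 from it, using the following result.

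**Theorem 6 ([6]).** *Consider a node-weighted planar graph with terminals of weight zero. Let $y\ge0$ be a vector on the nodes. Suppose that, for every node set containing some but not all terminals, the neighbors of the set outside it have total $y$-value at least 1. Then we can find in polynomial time a connected set that contains all terminals and has weight at most $6\sum_v w(v)y(v)$. In graphs excluding a fixed minor, the same holds with another constant in place of 6.*

**Improving or Separating.** For an integer $L\ge0$, let $P_L$ be the convex hull of the indicator vectors of solutions of weight at most $L$.

**Lemma 1.** *Given a solution $S$ and a rational $x\in[0,1]^V$ with $\sum_v w(v)x(v)\le L$, we can find in polynomial time either a solution of weight at most $\frac34w(S)+219L$, or an inequality that is valid for $P_L$ and violated by $x$.*

*Proof.* For $A\subseteq V-r$, let $\kappa(A)$ be the minimum of $x(C)$ over sets $C\subseteq V-r$ that meet every path from $r$ to $A$. This is a minimum node cut. The function $\kappa$ is monotone and subadditive, and $\kappa(\{v\})\le x(v)$. Put $\tau=1/36$. Call $A$ *thick* if $\kappa(A)\ge\tau$, and *thin* otherwise.

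Regard $S$ as a tree rooted at $r$. Cut each downward path from $r$, with $r$ omitted, into *segments*: a segment ends at the first node that makes it thick. The path thus consists of thick segments, numbered $1,2,\dots$, followed by a thin remainder that may be empty. Give the remainder the next number. The number that a node receives does not depend on which path through it we use.

Choose the parity whose nodes have the smaller total weight. Let $K$ consist of $r$, all thick segments of that parity, and all nodes $v$ for which $\{v\}$ is thick. Then
$$w(K)\le \tfrac12w(S)+\tfrac1\tau\sum_{v\in K}w(v)x(v).$$

Contract each component of $G[K]$ to a terminal of weight zero. Set $y=1$ on terminals and $y=x/\tau$ elsewhere. Every component contains $r$ or a thick set, so any set of nonterminals that separates the terminals has $x$-value at least $\tau$. Theorem 6 therefore gives a connected set $R\supseteq K$ with
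$$w(R)\le\tfrac12w(S)+6L/\tau=\tfrac12w(S)+216L. \tag{1}$$

Contract $R$ into the root, which keeps weight zero, and discard the balls that meet $R$. Give the edges at the root lengths larger than every radius. The remaining balls are unchanged. Define a reference tree $\Gamma$ on $r$ and $S-R$: a node keeps its parent in $S$ unless that parent is in $R$, in which case its parent is $r$.

For $v\in\Gamma-r$, let $\pi_v$ be the path of $\Gamma$ from $r$ to $v$, with $r$ omitted. It is a suffix of the path to $v$ in $S$, and it avoids $K$. One of any two consecutive thick segments lies in $K$, so $\pi_v$ is contained in the last thick segment, if there is one, and the remainder. That segment is thin without its last node. If the last node lies on $\pi_v$, it is not in $K$ and so is thin by itself. Hence $\kappa(\pi_v)\le3\tau$.

Let $C_v\subseteq V-r$ attain $\kappa(\pi_v)$, and define the linear function
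$$a(z)=\sum_{v\in\Gamma-r}w(v)\,z(C_v).$$
Then $a(x)\le3\tau w(S)=w(S)/12$.

Apply Theorem 5 to the contracted instance and $\Gamma$, and let $F$ be the result. Consider any solution $O$ of the original instance with $w(O)\le L$, and let $z$ be its indicator vector. Take the image of $O$ in the contracted graph, and add every $v\in\Gamma-r$ for which $\pi_v$ meets $O$. This is a closed solution. If $\pi_v$ meets $O$, then $O$ contains a path from $r$ to $\pi_v$, so $z(C_v)\ge1$. The closed solution thus has weight at most $L+a(z)$. By linearity,
$$w(F)\le3\bigl(L+a(z)\bigr)\qquad\text{for all } z\in P_L. \tag{2}$$

If $x$ violates (2), we return this inequality. Otherwise $w(F)\le3L+w(S)/4$, and by (1) the solution $R\cup F$ has the required weight. □

**The Algorithm.** For a given $L$ we run the following test.

1. $S\leftarrow V$.
2. While $w(S)>1000L$:
   - (a) Search for a point of $P_L$ by the ellipsoid method. Reject a query $x$ directly if it violates $x\in[0,1]^V$ or $\sum_v w(v)x(v)\le L$. Otherwise apply Lemma 1.
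   - (b) As soon as Lemma 1 returns a solution, stop the search and replace $S$ by that solution.
   - (c) If the search finds $P_L$ empty, report failure.
3. Return $S$.

Given a separation oracle for a 0/1 polytope, the ellipsoid method finds a point of the polytope or proves it empty in oracle-polynomial time [11, Theorem 6.4.1]. Until we stop a search, all our answers are valid separations. If the search outputs a point of $P_L$, we apply Lemma 1 to that point, and it must return a solution. Thus the test can fail only when $L<\mathrm{OPT}$.

Each iteration multiplies the integer $w(S)$ by at most $0.969$, so the test takes polynomial time. It succeeds for $L=w(V)$. By binary search we find an $L$ for which it succeeds and for which either $L=0$ or it fails for $L-1$. Then $L\le\mathrm{OPT}$, which proves Theorem 1.

## 3 Competing with Closed Solutions

We now prove Theorem 5. We may assume $k\ge1$. Fix a plane embedding and put $q=1584$. For a node set $X$, let $\mathrm{hit}(X)=\{i:B_i\cap X\ne\emptyset\}$.

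**Preprocessing.** Move each center to a new pendant node of its own, with weight zero and with length zero in both directions. These nodes can be deleted from the output, and the closed solutions we compete with do not contain them.

Next add $2^{-j-1}$ to the $j$th directed length, for $j=1,2,\dots$, and add $1/2$ to every radius. The balls do not change. Lengths are now positive, and different nontrivial paths have different lengths. So shortest paths and nearest nodes are unique.

The *access path* of ball $i$ is the shortest path from $c_i$ to $\Gamma$. Call its last node $a_i$. The access path lies in $B_i$, because $\Gamma$ meets $B_i$. By uniqueness, $\Gamma$ and the access paths form a tree $\Lambda$ rooted at $r$, in which the centers are leaves.

Draw a parallel copy beside each edge of $\Lambda$. From now on $\Lambda$ consists of the copies, and all other paths and trees in $G$ use the original edges.

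Number the balls in the order in which a walk around $\Lambda$, starting at $r$, meets their centers. For $u\in\Lambda$, the set
$$I_u=\{i: c_i\text{ lies in the subtree of }\Lambda\text{ rooted at }u\}$$
is then an interval.

**Admissible Sets.** An edge has two *darts*, one at each end. A walk around a tree $Y$ meets, in cyclic order, the darts at nodes of $Y$ that do not belong to edges of $Y$. This is also their order around the node obtained by contracting $Y$. If $Y'$ is a subtree of $Y$, the orders around $Y$ and $Y'$ agree on their common darts, and the darts at any one component of $Y-Y'$ are consecutive around $Y$.

For a set $\Delta$ of darts of $\Lambda$, let $\mathrm{odd}(\Delta)$ be the set of $i$ such that the path of $\Lambda$ from $r$ to $c_i$ contains an odd number of darts of $\Delta$. The following subsets of $\{1,\dots,k\}$ are *basic*:

1. every interval;
2. every set $\mathrm{odd}(\Delta)$, where $\Delta$ is consecutive among the darts of $\Lambda$ around a path $Y'$, and $Y'$ is an undirected path (possibly a single node) in the tree of shortest paths to some node.

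A set is *admissible* if it has the form $A-\mathrm{hit}(X)$, where $A$ is a symmetric difference of at most $2q$ basic sets and $|X|\le q$. We can list all admissible sets in polynomial time.

**The Dynamic Program.** Replace each edge by two arcs, and let the arc $uv$ cost $w(v)$. Let $\mathrm{cost}(u,v)$ be the cost of a cheapest path from $u$ to $v$.

A *state* is a triple $(A,X,\Pi)$, where $A$ is admissible, $X$ is a set of at most $3q$ nodes, and $\Pi\subseteq X\times X$. We ignore pairs of the form $(v,v)$. An arc set *realizes* the state if it contains a path from $u$ to $v$ for each $(u,v)\in\Pi$, and a path from $X$ to $B_i$ for each $i\in A$. Paths may be trivial. We derive states by four rules.

1. Derive $(\emptyset,\emptyset,\emptyset)$ at cost 0.
2. For nodes $u,v$, derive $(\emptyset,\{u,v\},\{(u,v)\})$ at cost $\mathrm{cost}(u,v)$.
3. For $u\in\Lambda-r$, derive $(I_u,\{u\},\emptyset)$ at cost $b(u)$, the total weight of the proper descendants of $u$ that lie in $\Gamma$.
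4. From $(A_1,X_1,\Pi_1)$ and $(A_2,X_2,\Pi_2)$, derive $(A,X,\Pi)$ at the sum of their costs, provided that
   - (a) $A\subseteq A_1\cup A_2\cup\mathrm{hit}(X_1\cup X_2)$, and
   - (b) in the digraph with arc set $\Pi_1\cup\Pi_2$, every pair of $\Pi$ is joined by a path, and every node of $X_1\cup X_2$ is reachable from $X$.

Every derived state is realized by an arc set of at most the derived cost. In Rule 3, if $u\notin\Gamma$ then $u$ lies on the access path of each $i\in I_u$. If $u\in\Gamma$, then its subtree in $\Gamma$ contains $a_i$ for each $i\in I_u$. In Rule 4 we take the union of the two arc sets.

There are polynomially many states and rule applications. We compute the least cost of deriving each state, and a corresponding arc set, by Knuth's extension of Dijkstra's algorithm [14]. We output the nodes reachable from $r$ in the arc set for $(\{1,\dots,k\},\{r\},\emptyset)$. They form a solution whose weight is at most the cost of this state.

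It remains to derive this state at cost at most $3w(N)$, where $N$ is a fixed closed solution. The constructions that follow are used only in the analysis.

**Assigning the Balls.** Let $U$ be the set of topmost nodes of $\Lambda-r$ that lie in $N$. Since $N$ is closed,
$$\sum_{u\in U}b(u)\le w(N). \tag{3}$$

For each $u\in U$, subdivide the edge of $\Lambda$ entering $u$ by a new node $u'$. We call $u'$ a *stub* and $u'u$ its *exit*, and we assign the balls in $I_u$ to it. Let $\Lambda^\circ$ be the tree that remains after deleting the subtrees rooted at nodes of $U$. It includes the stubs, and it meets $N$ only in $r$.

The centers of the unassigned balls lie in $\Lambda^\circ$. Take the shortest path from each of these centers to $N$, and delete the nodes of $N$ from the union of these paths. What remains is a set of disjoint trees, which we call *feeders*. All paths through a feeder $Y$ leave it by the same edge $e_Y$, its *exit*. This edge ends at a node $v_Y\in N$, which is the nearest node of $N$ from every node of $Y$. Assign to $Y$ the balls whose centers it contains. They all contain $v_Y$, because they meet $N$.

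A feeder can intersect $\Lambda$ many times, including the deleted parts. The next observation controls those intersections.

**Lemma 2.** *If the path of $\Lambda$ from $r$ to $c_i$ meets a feeder $Y$ at a node outside $\Lambda^\circ$, then $v_Y\in B_i$.*

*Proof.* Let $z$ be such a node. It is not in $N$, and it is a proper descendant of some $u\in U$. Since $N$ is closed, $z\notin\Gamma$, so $z$ lies on the access path of ball $i$. After $z$, that path meets $N$: at $u$ if $u\notin\Gamma$, and at $a_i$ otherwise. Hence
$$\mathrm{dist}(c_i,v_Y)\le\mathrm{dist}(c_i,z)+\mathrm{dist}(z,N)\le\mathrm{dist}(c_i,a_i)\le\rho_i.\qquad\square$$

**A Graph of Bounded Treewidth.** Let $T$ be a spanning tree of $G[N]$, rooted at $r$. A *link* is a component of what remains of $\Lambda^\circ$ after deleting $r$, the stubs, and all nodes of feeders. The tree $T$, the feeders, the stubs, and the links are pairwise disjoint trees. We call them *hubs*.

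Contract each hub to a node. Keep only the exits and the edges of $\Lambda^\circ$ that are not inside a link. The result is a plane multigraph $J$. It may have loops at feeders, but it has none at $T$. Every edge of $J$ has an end at $T$, a feeder, or a stub.

Let $D$ be the medial graph of $J$. It has a node for each edge of $J$, and an edge for each corner between consecutive darts around a hub. We discard its loops and keep its parallel edges. Its maximum degree is at most 4.

Let $e_1,\dots,e_m$ be the edges of $J$ at $T$, in the order of a walk around $T$ from $r$. These include an exit and an edge of $\Lambda^\circ$, so $m\ge2$. Hang a leaf for each $e_j$ at its end in $T$. Prune the branches that contain no such leaf, suppress nodes with one child, and split nodes with more than two children. Finally, add a root $o$ above the top node.

We obtain an ordered tree $Q$ with leaves $e_1,\dots,e_m$, in which $o$ has one child and the other internal nodes have two. Each node $p$ of $Q$ has a label $\lambda(p)$, the node of $T$ it came from or hangs at, and $\lambda(o)=r$. The edges of $Q$ correspond to edge-disjoint downward paths of $T$, possibly trivial. Therefore
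$$\sum_{p\text{ parent of }p'}\mathrm{cost}(\lambda(p),\lambda(p'))\le w(N). \tag{4}$$

For $j<m$, subdivide the edge of $D$ for the corner of $T$ between $e_j$ and $e_{j+1}$. Identify the new node with the lowest common ancestor of these two leaves in $Q$. Likewise place $o$ between $e_m$ and $e_1$. Now $D$ contains a path that starts at $o$ and visits the other nodes of $Q$ in in-order.

The treewidth of $D$ is at most 10. To see this, put back the nodes of $J$ for $T$, the feeders, and the stubs, and join each to the nodes of $D$ that represent its edges. The resulting graph is planar. Every feeder and stub is at distance 2 from $T$, through its exit, so every node is within distance 3 of $T$. A planar graph of radius $d$ has treewidth at most $3d+1$ [19].

The union $D\cup Q$ can still have large treewidth. The following lemma, proved in Appendix A, repairs this at the price of doubling $Q$.

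**Lemma 3.** *Let $Q$ be an ordered tree whose root $o$ has one child and whose other internal nodes have two. Let $D$ be a graph of maximum degree at most 4 and treewidth at most $t$, containing a path that consists of $o$ followed by the other nodes of $Q$ in in-order. Then there exist*

1. *an arborescence $Q'$ on the nodes of $Q$, rooted at $o$, in which every arc shortcuts a downward path of $Q$, and every edge of $Q$ lies on at most two of these paths; and*
2. *a recursive bipartition of $V(D)$ into single nodes, in which every part has at most $144(t+1)$ edges of $D$ and arcs of $Q'$ with exactly one end in it.*

We apply Lemma 3 with $t=10$, so that $144(t+1)=q$.

**Describing a Part.** Let $Z$ be a part of the recursive bipartition. Color an edge of $J$, and both its darts, *black* if it belongs to $Z$ and *white* otherwise. A hub is *mixed* for $Z$ if it has darts of both colors. The black darts at a hub form maximal cyclic *runs*. Each run at a mixed hub accounts for two edges of $D$ leaving $Z$. Hence there are at most $q/2$ such runs, and at most $q/2$ mixed hubs.

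Let $A(Z)$ be the set of balls assigned to a feeder or stub whose exit is black. Define
$$M(Z)=\{v_Y: Y\text{ is a mixed feeder}\},\qquad A^*(Z)=A(Z)-\mathrm{hit}(M(Z)).$$

**Lemma 4.** *The set $A^*(Z)$ is admissible.*

*Proof.* Associate with ball $i$ a closed walk in $J$. It follows $\Lambda^\circ$ from $r$ to the center $c_i$, or to the stub to which $i$ is assigned, and then returns to $T$ by the corresponding exit. Count the black darts on this walk, omitting the very last dart. Every edge except the exit contributes 0 or 2. So the count is odd exactly when $i\in A(Z)$.

Define the *contribution* of a run to be the set of $i$ for which an odd number of the counted darts lie in that run. Then $A(Z)$ is the symmetric difference of all contributions.

At any hub other than $T$, a walk has an even number of counted darts. Such a hub contributes nothing unless it is mixed. This leaves at most $q/2+1$ runs. We show that, outside $\mathrm{hit}(M(Z))$, the contribution of each agrees with a symmetric difference of at most three basic sets. Since $3(q/2+1)\le2q$, the lemma follows.

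*A run at a stub.* Each of the two darts is used exactly by the walks of one interval $I_u$.

*A run at a link or at $T$.* A link with top node $u$ has one upward dart, used by the walks of $I_u$. Each downward dart is also used by the walks of an interval. A link contains no center, so these intervals partition $I_u$ in the order of the darts around the link. Thus the downward darts of a run contribute at most two intervals, and the upward dart contributes at most one more. At $T$ the counted darts are the downward darts at $r$, and the same argument applies.

*A run at a mixed feeder $Y$.* We need only consider balls $i$ with $v_Y\notin B_i$. Such a ball is not assigned to $Y$, so its walk does not use $e_Y$, and $c_i\notin Y$. By Lemma 2, the darts of its walk at $Y$ are exactly the darts at $Y$ of the full path of $\Lambda$ from $r$ to $c_i$. At each node of $Y$ there are either zero or two of them.

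Remove the dart of $e_Y$ from the run, if present. If nothing remains, the run contributes nothing for these balls. Otherwise let $\delta$ and $\delta'$ be the first and last remaining darts, and let $Y'$ be the path of $Y$ between their nodes. This is a path in the tree of shortest paths to $v_Y$. Let $\Delta$ consist of all darts of $\Lambda$ from $\delta$ to $\delta'$ around $Y'$.

The darts of $J$ at any component of $Y-Y'$ are consecutive and include neither $\delta$ nor $\delta'$. So the darts of $\Lambda^\circ$ at that component lie all inside or all outside the run, and they do not affect the parity. At nodes of $Y'$, a dart of $\Lambda^\circ$ is in the run exactly when it is in $\Delta$. Therefore $i$ is in the contribution exactly when $i\in\mathrm{odd}(\Delta)$, and this set is basic. □

**Deriving the States.** For a part $Z$, let $E(Z)$ be the set of arcs of $Q'$ whose heads are in $Z$. Let $\partial Z$ consist of

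- both ends of every arc of $Q'$ with exactly one end in $Z$;
- the root $o$, if it is in $Z$; and
- every exit $e_Y\in Z$ of a feeder $Y$ that is mixed for $Z$.

All of these are nodes of $Q$, and $|\partial Z|\le2q+1+q/2\le3q$. Let $\Pi(Z)$ consist of the pairs $(\lambda(p),\lambda(p'))$ such that $p,p'\in\partial Z$ and $E(Z)$ contains a path from $p$ to $p'$. By Lemma 4,
$$\sigma(Z)=\bigl(A^*(Z),\ \lambda(\partial Z),\ \Pi(Z)\bigr)$$
is a state.

**Lemma 5.** *For every part $Z$, the state $\sigma(Z)$ can be derived at cost at most*
$$\sum_{pp'\in E(Z)}\mathrm{cost}(\lambda(p),\lambda(p'))+\sum_{u\in U:\ u'u\in Z}b(u).$$

*Proof.* Suppose first that $Z$ is a single node. Then $E(Z)$ has at most one arc, which Rule 2 supplies. If the node is the exit $u'u$ of a stub, then $A^*(Z)=I_u$, which Rule 3 supplies. If it is the exit of a feeder, that feeder is mixed, because it also has a dart of $\Lambda^\circ$ at a center. Then $A^*(Z)=\emptyset$, as it is for all remaining nodes. Rules 1 and 4 complete the derivation.

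Now let $Z$ be split into $Z_1$ and $Z_2$. The claimed cost is additive, so it suffices to check that Rule 4 derives $\sigma(Z)$ from $\sigma(Z_1)$ and $\sigma(Z_2)$.

For condition (a), let $i\in A^*(Z)$, and suppose that $i\in A(Z_1)-A^*(Z_1)$; the case of $Z_2$ is symmetric. Then $v_Y\in B_i$ for some feeder $Y$ that is mixed for $Z_1$ but not for $Z$. All edges of $J$ at $Y$ therefore belong to $Z$, and $Y$ is also mixed for $Z_2$. Hence $e_Y\in\partial Z_1\cup\partial Z_2$. Its label is $v_Y$, as required.

For condition (b), observe that a node of $Z_j$ that lies in $\partial Z\cup\partial Z_1\cup\partial Z_2$ lies in $\partial Z_j$. Take a path in $E(Z)$ from $\partial Z$ to a node of this union, and divide it into maximal subpaths in $E(Z_1)$ or $E(Z_2)$. A subpath in $E(Z_j)$ has both ends in $\partial Z_j$. Indeed, each end is either incident to an arc with exactly one end in $Z_j$, or is covered by the observation. So the path yields a walk in $\Pi(Z_1)\cup\Pi(Z_2)$.

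This accounts for the pairs of $\Pi(Z)$. A node of $\partial Z_1\cup\partial Z_2$ outside $Z$ is already in $\partial Z$. From one inside $Z$, follow $Q'$ upward until reaching $o$ or a node outside $Z$. This gives a path in $E(Z)$ to it from $\partial Z$, which proves (b). □

We can now finish the proof of Theorem 5. For $Z=V(D)$ no hub is mixed, and $\sigma(Z)=(\{1,\dots,k\},\{r\},\emptyset)$. By Lemma 3 and (4), the first sum in Lemma 5 is at most $2w(N)$. By (3), the second is at most $w(N)$.

**Surfaces.** To prove Theorem 3, note that contractions, pendant nodes, and parallel edges preserve embeddability in a surface. A tree has a neighborhood that is a disk, so the statements about cyclic orders still hold. A graph of bounded radius on a fixed surface has bounded treewidth [8], so only the constant $q$ changes in this section. Graphs on a fixed surface exclude a fixed minor, so in Section 2 only the constant from Theorem 6 changes.

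## A Doubling a Tree

We prove Lemma 3 by constructing the arborescence and the bipartition together. Call the given path of $D$ the *spine*. Leaves and internal nodes of $Q$ alternate along it, so every spine edge has exactly one end that is a leaf.

**Opening a Leaf.** A node of $Q$ is *attached* once its incoming arc in $Q'$ has been chosen. Initially only $o$ is attached. The unattached nodes will always form complete subtrees of $Q$; we call the maximal ones *free*.

A free subtree $F$ occupies an interval of the spine that begins and ends with a leaf. Let $\hat F$ be this interval together with its one or two neighbors on the spine. The parent of the top node of $F$ is one of these neighbors. Every spine edge within $\hat F$ is incident to a leaf of $F$.

To *open* a leaf $x$ of a free subtree $F$, let $p$ be the parent of the top node of $F$, and consider the nodes on the path from that top node down to $x$. Divide them into two chains, each ordered from the top down. One chain consists of $x$ and the nodes before $x$ on the spine, and the other consists of the nodes after $x$. For each nonempty chain, add an arc from $p$ to its first node, and an arc from each node to the next.

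Every edge of $Q$ between $p$ and $x$ is shortcut at most once for each chain, and is never used by another opening. This proves the first claim, provided that all leaves are eventually opened. Each node has at most one incoming arc, one arc along its chain, and two arcs in the role of $p$. So $Q'$ has maximum degree at most 4.

Let $f'f$ be an arc between consecutive nodes of a chain, with $f\ne x$. The spine nodes strictly between $f'$ and $f$ are exactly those of the child subtree of $f$ that does not contain $x$. That subtree is now free, and we say that the arc is *tied* to it for as long as it remains free. All other arcs of $Q'$ are *loose*.

At most one arc is tied to each free subtree. Opening $x$ therefore produces at most four new loose arcs: the arc that was tied to $F$, the two arcs from $p$, and the arc into $x$. Every arc that is created or becomes loose has both ends in $\hat F$.

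**Splitting a Part.** Start with the single part $V(D)$. Whenever we split a part $Z$, we go through the spine edges between its two sides and open the leaf of each, unless it is already attached. In the end all leaves are opened.

After each split, $\hat F$ lies within one part for every free subtree $F$. Consequently no tied arc joins two parts. Also, every arc created or made loose during the split of $Z$ has both ends in $Z$. So the arcs with exactly one end in a given part are already present, and loose, when the split creating that part is complete.

Put a *mark* on each end of every loose arc, and on each end of every edge of $D$ that joins two parts. A node carries at most 8 marks. Let $s=4(t+1)$. A split that cuts at most $s$ edges of $D$ creates at most $2s+8s=10s$ marks, all within the part being split.

We maintain that every part has at most $36s$ marks. Let $Z$ have at least two nodes and $\mu\le36s$ marks. It suffices to split $Z$ into two nonempty sides, cutting at most $s$ edges of $D$, so that each side inherits at most $26s$ marks.

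If $\mu\le26s$, split off any one node. Otherwise use the separator property of treewidth [20]. It gives a set $C\subseteq Z$ of at most $t+1$ nodes and a partition of $Z-C$ into $Z'$ and $Z''$, with no edge of $D$ between them, such that each has at most $2\mu/3$ marks. Split $Z$ into $Z'\cup C$ and $Z''$. At most $4|C|\le s$ edges are cut. Each side inherits at most $24s+8|C|\le26s$ marks. Since this is less than $\mu$, both sides are nonempty.

Every part thus has at most $36s=144(t+1)$ edges and arcs with exactly one end in it. □

## B Connected Groups That Cross

We prove Theorem 4. Halperin and Krauthgamer [12] show that group Steiner tree on edge-weighted trees has no polynomial-time $\log^{2-\varepsilon}k$-approximation, unless NP has quasipolynomial-time Las Vegas algorithms.

Take such an instance, treating its root as a single-node group. Move the weights to nodes that subdivide the edges. By attaching leaves of weight zero, we may assume that the groups are disjoint sets of leaves. Draw the tree in the upper half-plane with these leaves on the horizontal axis.

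For group $i$, draw a horizontal segment at depth $i$ below the axis, and join it to each leaf of the group by a vertical segment. Make every junction and every crossing a node of prohibitive weight. Enlarge group $i$ to include all nodes on its segments.

The graph is planar and has polynomial size. Every group is connected, and every node is in at most two groups. The solutions that avoid the prohibitive nodes are exactly the solutions of the tree instance, so the reduction preserves the approximation ratio. □
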